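\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\est}{\hat\theta_{2p}^{(r)}}
\newcommand{\MV}{\mathsf{MV}}
\newcommand{\LM}{\mathsf{LM}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The exact tradeoff between passes and matrix-vector products\\ in Schatten norm estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
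The Schatten-$2p$ norm of an $n\times n$ matrix can be estimated from about $n^{1-2/p}$ matrix-vector products computed in one pass, or from a number of products independent of $n$ computed in $p$ sequential passes. We determine the optimal cost for every number of passes. With $r$ passes and fixed accuracy, $\Theta(n^{1-2/q})$ products are necessary and sufficient, where $q=\max\{2,\lceil p/r\rceil\}$. For $r<p$, arbitrary linear measurements are no more efficient than products: $\Theta(n^{2-2/q})$ of them are needed. For $r\le p/2$ we also find the dependence on the relative error $\varepsilon$. The optimal number of products is $\Theta(n^{1-2/q}\varepsilon^{-2/q}+\varepsilon^{-2})$ as soon as $n$ exceeds an explicit power of $1/\varepsilon$.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $p\ge 2$ be an integer. We study the cost of estimating
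\[
\|A\|_{2p}^{2p}=\sum_i\sigma_i^{2p}=\tr\big((A^TA)^p\big)
\]
from matrix-vector products (matvecs) with $A$ and $A^T$. Two resources matter. One is the number of matvecs. The other is the number of \emph{passes}, that is, of batches of matvecs that can be computed in parallel while reading $A$ once.

The two standard methods use these resources in opposite ways. Hutchinson's estimator~\cite{Hutchinson} averages quadratic forms $\omega^T(A^TA)^p\omega$. It reaches relative error $\varepsilon$ with $O(\varepsilon^{-2})$ matvecs, in $p$ passes. Variance reduction lowers the count to $O(\varepsilon^{-1})$~\cite{Hutchpp}; see also~\cite{Hutchsharp}. The cycle estimators of Li, Nguyen, and Woodruff~\cite{LNW} and of Kong and Valiant~\cite{KV} need only one sketch $A\Omega$, but the sketch must have about $n^{1-2/p}$ columns in the worst case. Chu and Cortinovis~\cite{CC} bounded the variance of the Kong--Valiant estimator in terms of the singular values alone (see also~\cite{Horesh}). They found that its leading term for $k$ columns is $2p^2\|A\|_{4p}^{4p}/k$, and they recommend Hutchinson-type methods when $A$ can be accessed repeatedly. Their comparison leads to the question of this paper: what is the best one can do with a given number $r$ of passes?

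Strong lower bounds are known for $r=1$. Li and Woodruff~\cite{LW} proved that $\Omega(n^{2-2/p})$ non-adaptive linear measurements are necessary, and Yang~\cite{Yang} recently treated the Schatten norms of non-even order. For several passes, Braverman et al.~\cite{BCKLWY} gave a $p$-pass algorithm with fewer than $n$ linear measurements, and~\cite{BKKS} gave algorithms that trade passes for space on sparse matrices presented row by row. Lower bounds on the number of adaptive rounds are known for recovering a planted low-rank matrix~\cite{KW,SER}. To our knowledge, the optimal exponent of $n$ for norm estimation was not known when $2\le r<p/2$.

Algorithm~\ref{alg} is a simple $r$-pass method. It is the trace estimator of~\cite{BCKLWY}, except that a random sketch is inserted only between blocks of up to $2r$ factors instead of after every factor. Throughout the paper,
\begin{equation}\label{eq:q}
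q=\max\{2,\lceil p/r\rceil\}.
\end{equation}

\begin{algorithm}[ht]
\caption{An $r$-pass estimator for $\|A\|_{2p}^{2p}$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Matvec access to $A$ and $A^T$; integers $p$, $r$, $k$
\ENSURE Unbiased estimator $\est$ of $\|A\|_{2p}^{2p}$
\STATE Cut the word $A^TA\cdots A^TA$ of length $2p$ into consecutive blocks $B_1,\dots,B_q$, each of length $\lfloor 2p/q\rfloor$ or $\lceil 2p/q\rceil$.
\STATE Draw independent standard Gaussian matrices $\Omega_1,\dots,\Omega_q$, where $\Omega_i$ has $k$ columns and as many rows as $B_i$. Set $\Omega_{q+1}=\Omega_1$.
\STATE Split each block as $B_i=B_i'B_i''$ with at most $r$ letters in each part. Compute all the products $(B_i')^T\Omega_i$ and $B_i''\Omega_{i+1}$, using $r$ passes and $2pk$ matvecs in total.
\STATE Form $Z_i=\Omega_i^TB_i\Omega_{i+1}$ and return $\est=k^{-q}\tr(Z_1\cdots Z_q)$.
\end{algorithmic}
\end{algorithm}

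\paragraph{Contributions.}
We prove that, at any fixed accuracy, Algorithm~\ref{alg} is optimal up to a constant factor for all $p$ and $r$. The optimal number of matvecs is
\[
\Theta\big(n^{1-2/q}\big).
\]
The exponent is a step function of $p/r$. In the range $r\le p/2$, it equals the natural guess $1-2r/p$ only when $r$ divides $p$, and it is larger otherwise. A cost independent of $n$ is possible if and only if $r\ge p/2$. For $r<p$, the lower bound holds even if each matvec is replaced by $n$ arbitrary linear measurements. For $r\le p/2$ and large $n$, the dependence of Algorithm~\ref{alg} on $\varepsilon$ is optimal too.

The main new tool is Proposition~\ref{prop:poly}. Run an $r$-pass test with $S$ linear measurements on a Gaussian matrix plus a random low-rank spike of strength $z$. We show that its acceptance probability is a polynomial of degree less than $p$ in $z^2$, up to an error of order $(S/n^2)^{q/2}$. This error is small enough to be summed over $n$ spikes.

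\paragraph{Outline.}
Section~\ref{sec:notation} defines the two access models. Section~\ref{sec:results} states and proves the results. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:discussion} describes what remains open.

\section{Notation and access models}\label{sec:notation}

We write $[k]=\{1,\dots,k\}$ and $(x)_h=x(x+1)\cdots(x+h-1)$. The Schatten-$s$ norm is $\|\cdot\|_s$, so $\|\cdot\|_\infty$ is the spectral norm. The Euclidean norm of a vector, matrix, or tensor is $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. In particular, $\|A\|$ is the Frobenius norm. Constants $c,C>0$ may change from line to line. They depend only on $p$, $r$, and other parameters declared fixed.

An \emph{$r$-pass algorithm} submits $r$ batches of queries. Each batch is a measurable function of a random seed and of the answers to earlier batches. A query is either a \emph{matvec}, which returns $Ax$ or $A^Ty$, or a \emph{linear measurement}, which returns $\langle E,A\rangle$ for a matrix $E$. Answers are exact, and all other computation is free.

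An algorithm is \emph{$\varepsilon$-accurate} if, for every $A\in\R^{n\times n}$, its output is within a factor $1+\varepsilon$ of $\|A\|_{2p}^{2p}$ with probability at least $2/3$. Let $\MV(n,\varepsilon)$ be the smallest total number of matvecs of an $\varepsilon$-accurate $r$-pass algorithm. Define $\LM(n,\varepsilon)$ in the same way for linear measurements. A matvec consists of $n$ measurements, so
\begin{equation}\label{eq:compare}
1\le\LM(n,\varepsilon)\le n\,\MV(n,\varepsilon).
\end{equation}

We measure the numerical rank of $A\neq0$ by
\[
\nu(A)=\big(\|A\|/\|A\|_{2p}\big)^{2p/(p-1)}.
\]
H\"older's inequality gives $1\le\nu(A)\le\operatorname{rank}A$ and
\begin{equation}\label{eq:holder}
\|A\|_{2d}^{2d}\le\nu(A)^{\max\{0,\,1-d/p\}}\,\|A\|_{2p}^{2d}\qquad(d\ge1).
\end{equation}

Finally, let $\Sym_h$ be the orthogonal projection onto symmetric tensors of order $h$, that is, the average of the $h!$ permutations of the tensor factors. If $w$ is uniform on the unit sphere of $\C^n$, the standard moment formula reads
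\begin{equation}\label{eq:sphere}
\E\,(ww^*)^{\otimes h}=\frac{\Sym_h}{\tr\Sym_h},\qquad \tr\Sym_h=\frac{(n)_h}{h!}.
\end{equation}

\section{Optimal tradeoffs between passes and queries}\label{sec:results}

We state the theorems in Section~\ref{sec:main} and prove them in Section~\ref{sec:proofs}.

\subsection{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix integers $p\ge2$ and $r\ge1$, and let $q$ be given by~\eqref{eq:q}.
\begin{enumerate}
\item[(a)] For every fixed $\varepsilon>0$,
\[
\MV(n,\varepsilon)=\Theta\big(n^{1-2/q}\big).
\]
If $r<p$, then also $\LM(n,\varepsilon)=\Theta(n^{2-2/q})$.
\item[(b)] If $r\le p/2$, then uniformly for $n^{-(p-2r+1)/(2p)}\le\varepsilon\le1$,
\[
\MV(n,\varepsilon)=\Theta\big(n^{1-2/q}\varepsilon^{-2/q}+\varepsilon^{-2}\big).
\]
\end{enumerate}
\end{theorem}

Part (a) allows large $\varepsilon$, so no constant approximation factor improves the exponent. Theorem~\ref{thm:main} combines one variance bound with two lower bounds.

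For a nonempty set $T\subseteq[q]$, regard $B_1\cdots B_q$ as a cyclic word and cut it in front of each $B_i$ with $i\in T$. Let $d_1(T),\dots,d_{|T|}(T)$ be the lengths of the resulting arcs. They add up to $2p$.

\begin{theorem}\label{thm:variance}
For every nonzero $A\in\R^{m\times n}$, the estimator $\est$ is unbiased and
\[
\var\big(\est\big)\le\sum_{\emptyset\ne T\subseteq[q]}\Big(\frac2k\Big)^{|T|}\prod_{i=1}^{|T|}\|A\|_{2d_i(T)}^{2d_i(T)}
\le 3^q\max\Big\{\frac1k,\frac{\nu(A)^{q-2}}{k^q}\Big\}\|A\|_{2p}^{4p}.
\]
\end{theorem}

The next theorem shows that no algorithm avoids the second term of the maximum.

\begin{theorem}\label{thm:lower}
Let $r<p$ and fix $D\ge1$. For all $1/n\le\varepsilon\le D$,
\[
\LM(n,\varepsilon)\ge c\,n^{2-2/q}\varepsilon^{-2/q}.
\]
\end{theorem}

The last theorem does the same for the first term, when $r\le p/2$ and $n$ is large.

\begin{theorem}\label{thm:accuracy}
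For all $0<\varepsilon\le1$,
\[
\MV(n,\varepsilon)\ge c\min\big\{n,\ \varepsilon^{-2},\ n^{(p-2r+1)/(2p)}\varepsilon^{-1}\big\}.
\]
\end{theorem}

\begin{remark}[Numerically low-rank matrices]
The statements about $\MV$ in Theorem~\ref{thm:main} also hold for the class of all matrices with $\nu(A)\le n$, of any size at least $n\times n$. The upper bound depends only on $\nu(A)$, and the hard $n\times n$ matrices can be padded with zeros.
\end{remark}

\begin{remark}[The case of one pass]
For $r=1$, Algorithm~\ref{alg} uses only the sketch $A[\Omega_1,\dots,\Omega_p]$. It averages those increasing cycles of~\cite{KV} that take one column from each $\Omega_i$. Theorem~\ref{thm:accuracy} shows that the order $1/k$ of the leading variance term in~\cite{CC} is unavoidable in the worst case when $k\le cn^{1-1/p}$. This holds for every one-pass method, even one that also sketches $A^T$.
\end{remark}

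\subsection{Proofs of the main results}\label{sec:proofs}

Section~\ref{sec:variance} proves Theorem~\ref{thm:variance} and deduces Theorem~\ref{thm:main} from the other three theorems. Section~\ref{sec:spike} reduces Theorem~\ref{thm:lower} to a statement about one spike, which is proved in Sections~\ref{sec:coefficients} and~\ref{sec:remainder}. Section~\ref{sec:accuracy} proves Theorem~\ref{thm:accuracy}.

\subsubsection{The variance of the estimator}\label{sec:variance}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Write $\Omega_i\Omega_i^T/k=I+\Delta_i$. Then
\[
\est=\tr\prod_{i=1}^q(I+\Delta_i)B_i=\|A\|_{2p}^{2p}+\sum_{\emptyset\neq T\subseteq[q]}\tr\prod_{i\in T}\Delta_iC_{i,T},
\]
where $C_{i,T}$ is the arc that starts with $B_i$. The $\Delta_i$ are independent and centered, so the terms of the last sum are centered and uncorrelated.

For a fixed matrix $M$,
\[
\E(\tr\Delta_iM)^2=\tfrac2k\big\|\tfrac12(M+M^T)\big\|^2\le\E(\tr\Gamma_iM)^2,
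\]
where $\Gamma_i$ has independent $N(0,2/k)$ entries. Replacing the $\Delta_i$ by independent $\Gamma_i$, one at a time, gives
\[
\E\Big(\tr\prod_{i\in T}\Delta_iC_{i,T}\Big)^2\le\E\Big(\tr\prod_{i\in T}\Gamma_iC_{i,T}\Big)^2=\Big(\frac2k\Big)^{|T|}\prod_{i\in T}\|C_{i,T}\|^2.
\]
An alternating word of length $d$ in $A$ and $A^T$ has squared Frobenius norm $\|A\|_{2d}^{2d}$. This proves the first inequality.

Every block has length at least $p/(q-1)$. This is clear for $q=2$. For $q\ge3$, the number $l=\lfloor2p/q\rfloor$ is at least $2$, and so $2p\le ql+q-1\le2(q-1)l$. It follows that, for $|T|=h$,
\[
\sum_{i=1}^h\max\{0,1-d_i(T)/p\}\le(h-1)\frac{q-2}{q-1}.
\]
Indeed, if no arc is longer than $p$, the left side equals $h-2$ and we use $h\le q$. Otherwise one summand vanishes and each of the others is at most $1-1/(q-1)$.

By~\eqref{eq:holder}, the relative variance is therefore at most
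\[
\sum_{h=1}^q\binom qh2^h\cdot k^{-h}\nu(A)^{(h-1)(q-2)/(q-1)}.
\]
The factor after the dot is geometric in $h$, so it is largest at $h=1$ or $h=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, take $k=\lceil C(n^{1-2/q}\varepsilon^{-2/q}+\varepsilon^{-2})\rceil$ in Theorem~\ref{thm:variance}, and apply Chebyshev's inequality and~\eqref{eq:compare}. For $r<p$, the lower bounds in (a) and the first term in (b) follow from Theorem~\ref{thm:lower} and~\eqref{eq:compare}. For $r\ge p$, the lower bound in (a) is trivial. In the range of (b), the minimum in Theorem~\ref{thm:accuracy} equals $\varepsilon^{-2}$, which gives the second term.
\end{proof}

\subsubsection{Reduction to a single spike}\label{sec:spike}

Until the end of Section~\ref{sec:remainder} we assume $r<p$, so that $q=\lceil p/r\rceil$. Let $G$ be an $n\times n$ standard Gaussian matrix. Independently of $G$, let $u,v$ be independent and uniform on the unit sphere of $\C^n$, and define the \emph{spike}
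\begin{equation}\label{eq:spike}
X=\sqrt{2n}\,\re(uv^T)=\sqrt{n/2}\,\big(uv^T+\bar u\bar v^T\big).
\end{equation}
This is a real matrix of rank at most two, distributed as $-X$, with $\|X\|^2\le2n$ and $\E\|X\|^2=n$. We use complex vectors because they give alternating signs to the cycles in Section~\ref{sec:coefficients}.

\begin{proposition}\label{prop:poly}
Fix $R\ge1$. Consider a deterministic $r$-pass algorithm that makes at most $S$ linear measurements, $1\le S\le n^2$, and then accepts or rejects. Let $F(z)$ be the probability that it accepts $G+zX$. There is a polynomial $Q$ of degree less than $p$ such that
\[
|F(z)-Q(z^2)|\le C\,(S/n^2)^{q/2}\qquad\text{for all }z\in[-R,R].
\]
The constant $C$ depends only on $p$, $r$, and $R$.
\end{proposition}

We apply this to a sum of many spikes whose squared strengths have matching moments. Spiked Gaussian matrices were used for sketching lower bounds in~\cite{LW,KW}, and moment matching in~\cite{LNW,Yang}.

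Let $K\ge1$. Put $y_i=i$ for $0\le i<p$ and $y_p=p(K+1)$, and let $w_i=\prod_{j\ne i}(y_i-y_j)^{-1}$. These are the weights of a divided difference, so $\sum_iw_iy_i^l$ equals $0$ for $0\le l<p$ and $1$ for $l=p$. Moreover, $w_p>0$ and $|w_i|\le1/(pK)$ for $i<p$. Hence
\[
\mu_0=\frac1p\sum_{i<p}\delta_{y_i},\qquad\mu_1=\mu_0+K\sum_{i\le p}w_i\delta_{y_i}
\]
are probability measures. Their moments of order less than $p$ agree, and their $p$-th moments differ by $K$.

For $1\le N\le n$, let
\begin{equation}\label{eq:hard}
A=G+\sum_{i=1}^N\sqrt{x_i}\,X_i,\qquad Y=\|A/\sqrt n\|_{2p}^{2p}.
\end{equation}
Here the $X_i$ are copies of $X$, the $x_i$ are drawn all from $\mu_0$ or all from $\mu_1$, and all these variables are independent.

\begin{lemma}\label{lem:gap}
We have $\E_{\mu_1}Y-\E_{\mu_0}Y\ge2^{1-p}KN$ and $\E_{\mu_0}Y\le C_0n$, where $C_0$ depends only on $p$. Under either measure, $\var Y\le C_1N$, where $C_1$ depends only on $p$ and $K$.
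\end{lemma}

\begin{proof}
By the symmetry of each $X_i$, the conditional mean $\E[Y\mid x_1,\dots,x_N]$ is a polynomial in the $x_i$ of total degree at most $p$. Only the monomials $x_i^p$ can have different means under $\mu_0$ and $\mu_1$. The coefficient of $x_i^p$ is
\[
\E\|X/\sqrt n\|_{2p}^{2p}\ge2^{1-p}\,\E\big(\|X\|^2/n\big)^p\ge2^{1-p}.
\]
This gives the first claim.

Collect the vectors $u_i$ and $v_i$ of the spikes in $U,V\in\C^{n\times N}$. Then
\[
\|A\|_\infty\le\|G\|_\infty+\sqrt{2ny_p}\,\|U\|_\infty\|V\|_\infty.
\]
We can obtain $U$ by normalizing the columns $\zeta_i$ of a complex Gaussian matrix $Z$, and then $U=\E[Z\mid U]/\E\|\zeta_1\|$. By Jensen's inequality and the usual bound for the norm of a Gaussian matrix, each moment of $\|U\|_\infty$ is bounded independently of $n$. The same follows for $\|V\|_\infty$ and $\|A/\sqrt n\|_\infty$. Under $\mu_0$ we may replace $y_p$ by $p$, so these bounds do not depend on $K$. The second claim follows from $Y\le n\|A/\sqrt n\|_\infty^{2p}$.

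The gradient of $Y$ with respect to $G$ has squared norm at most $4p^2\|A/\sqrt n\|_\infty^{4p-2}$. Resampling one pair $(x_i,X_i)$ changes $A/\sqrt n$ by a matrix of bounded nuclear norm, and hence changes $Y$ by at most $C(1+\|A/\sqrt n\|_\infty)^{2p-1}$. The Gaussian Poincar\'e inequality and the Efron--Stein inequality now give $\var Y\le C(1+N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $K\ge1$ with $2^{1-p}K\ge D(D+2)C_0+1$. Let $N=\max\{N_0,\lceil\varepsilon n/D\rceil\}$ for a large constant $N_0$. By~\eqref{eq:compare} we may assume $n\ge N_0$, so that $N\le n$. Since $((1+\varepsilon)^2-1)n\le D(D+2)N$, Lemma~\ref{lem:gap} gives
\[
\E_{\mu_1}Y-(1+\varepsilon)^2\,\E_{\mu_0}Y\ge N.
\]
Under either measure, $|Y-\E Y|\le\sqrt{20C_1N}$ with probability at least $0.95$. If $N_0$ is large enough, these two ranges of $Y$ are separated by a factor greater than $(1+\varepsilon)^2$. Thresholding an $\varepsilon$-accurate algorithm with $S$ measurements therefore gives a test whose acceptance probabilities under $\mu_0$ and $\mu_1$ differ by at least $1/3-0.1>1/5$.

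Now change the law of the $x_i$ from $\mu_0$ to $\mu_1$ one index at a time, as in Lindeberg's method. At step $i$, condition on the seed and on $(x_j,X_j)$ for all $j\ne i$. The input becomes $G+\sqrt{x_i}X_i$ plus a fixed matrix. By linearity, the test is then a deterministic $r$-pass test with $S$ measurements of $G+\sqrt{x_i}X_i$. Apply Proposition~\ref{prop:poly} with $R=\sqrt{y_p}$. Since $\int Q\,d\mu_0=\int Q\,d\mu_1$, this step changes the acceptance probability by at most $2C(S/n^2)^{q/2}$. Thus
\[
1/5\le2CN(S/n^2)^{q/2}.
\]
Finally, $\varepsilon n\ge1$ implies $N\le C\varepsilon n$, and the theorem follows.
\end{proof}

\subsubsection{Taylor coefficients of the acceptance probability}\label{sec:coefficients}

Fix an algorithm as in Proposition~\ref{prop:poly}, and put $\beta=S/n^2$. By Gram--Schmidt, we may assume that pass $t$ returns $g_t=\Pi_t(A)$. Here $\Pi_t$ is an orthogonal projection on the space $\R^{n\times n}$, determined by $g_1,\dots,g_{t-1}$. The ranges of $\Pi_1,\dots,\Pi_r$ are mutually orthogonal and have total dimension at most $S$.

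Let $\E_z$ denote expectation over $X$ and the answers when $A=G+zX$. Given $X$ and the earlier answers, $g_t$ is Gaussian with mean $z\Pi_tX$ and covariance $\Pi_t$. The likelihood ratio with respect to $z=0$ is therefore
\begin{equation}\label{eq:lr}
\ell_z=\exp\big(za-z^2b/2\big),\qquad a=\sum_t\langle X,g_t\rangle,\qquad b=\sum_t\|\Pi_tX\|^2.
\end{equation}
Under $\E_0$, the spike is independent of the answers and of the projections.

If $\varphi$ is the indicator of acceptance, then $F(z)=\E_0[\varphi\ell_z]$. Since $b\le2n$ and $|a|\le\sqrt{2n}\|G\|$ under $\E_0$, this formula extends $F$ to an entire function. It is even by the symmetry of $X$, so
\[
F(z)=\sum_{j\ge0}c_jz^{2j},\qquad 0\le c_0\le1.
\]
We bound $c_j$ in terms of
\[
\kappa_j=\min\{1,\ j^2\beta,\ \beta+2j/n\}.
\]

\begin{lemma}\label{lem:moment}
Let $\Pi$ be a fixed orthogonal projection on $\R^{n\times n}$ of rank at most $S$, extended linearly to $\C^{n\times n}$. Then $\E\|\Pi(uv^T)\|^{2h}\le\kappa_h^h$ for every integer $h\ge1$.
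\end{lemma}

\begin{proof}
Let $0\preceq B\preceq I$. By~\eqref{eq:sphere},
\[
\E(u^*Bu)^h=\frac1{(n)_h}\sum_{\pi}\ \prod_{\gamma\text{ cycle of }\pi}\tr B^{|\gamma|},
\]
where $\pi$ runs over the permutations of $[h]$. The inequality $\tr B^l\le(\tr B)^l$ bounds the sum by $h!(\tr B)^h$. The inequality $\tr B^l\le\tr B$ bounds it by $(\tr B)_h$. Hence
\begin{equation}\label{eq:quad}
\|u^*Bu\|_{L^h}\le\min\{h\tr B,\ \tr B+h\}/n.
\end{equation}

For fixed $v$ we have $\|\Pi(uv^T)\|^2=u^*B_vu$ with $0\preceq B_v\preceq I$. Also $\tr B_v/n=v^*B'v$, where $nB'$ is a partial trace of $\Pi$. Thus $0\preceq B'\preceq I$ and $\tr B'\le S/n$. Applying~\eqref{eq:quad} first to $u$ and then to $v$ bounds the $L^h$ norm of $\|\Pi(uv^T)\|^2$ by $h^2\beta$ and by $\beta+2h/n$. The bound $1$ is trivial.
\end{proof}

We next describe the combinatorics of the tensor $\E X^{\otimes2j}$. It has $2j$ \emph{slots}, each with a row index and a column index. A \emph{diagram} consists of a sign $+$ or $-$ for each slot and two perfect matchings $\pi,\rho$ of the slots, both of which join opposite signs. Its tensor has entry $1$ when the row indices agree along $\pi$ and the column indices agree along $\rho$, and entry $0$ otherwise. Expanding~\eqref{eq:spike}, and using phase invariance and~\eqref{eq:sphere}, gives
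\begin{equation}\label{eq:diagrams}
\E X^{\otimes2j}=\frac{(n/2)^j}{(n)_j^2}\sum_{\text{diagrams}}(\text{tensor of the diagram}).
\end{equation}
The \emph{neighbors} of a slot $e$ are $\pi e$ and $\rho e$. They arrange the slots into cycles, possibly of length two, along which the signs alternate.

Suppose that each slot $e$ has been assigned a pass $\tau(e)\in[r]$. Call $e$ \emph{low} if $\tau(e)\le\tau(\pi e)$ and $\tau(e)\le\tau(\rho e)$. Call $e$ \emph{selected} if it is low and has sign $+$, or if it is low, has sign $-$, and has no low neighbor.

We will gain a factor $\kappa_j$ from each selected slot. The reason is that its neighbors have not yet been measured when it is measured, so adaptivity cannot help there. The next lemma counts the selected slots and is the source of the exponent $\lceil p/r\rceil$.

\begin{lemma}\label{lem:selected}
No two selected slots are neighbors, and at least $\lceil j/r\rceil$ slots are selected.
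\end{lemma}

\begin{proof}
The first claim follows from the definition, because neighbors have opposite signs. A low slot that is not selected has sign $-$ and has a selected neighbor. Every cycle contains a low slot, so every cycle contains a selected slot.

Consider a run of consecutive slots, none of them low. From each, draw an arrow to a neighbor with a strictly smaller pass. Two slots cannot point at each other. So the run consists of slots pointing left, with strictly increasing passes, followed by slots pointing right, with strictly decreasing passes. All these passes lie in $\{2,\dots,r\}$. The run therefore has at most $2r-2$ slots.

Now let $e_1,\dots,e_l$ be the slots strictly between a selected slot and the next selected slot on its cycle, which may be the same one. Only $e_1$ and $e_l$ can be low. If $l\ge2r$, the previous paragraph forces $l=2r$, with both $e_1$ and $e_l$ low and hence both of sign $-$. This is impossible because the signs alternate. So $l\le2r-1$, and at least a fraction $1/(2r)$ of the $2j$ slots is selected.
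\end{proof}

A related estimate for a single fixed projection is used in~\cite{Yang}. The next lemma handles projections chosen adaptively.

\begin{lemma}\label{lem:coefficients}
For every $j\ge1$, we have $|c_j|\le(4r)^{8j}\,\kappa_j^{\lceil j/r\rceil/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: Hermite expansion.}
Define symmetric tensors $H_{t,m}$ with $m$ slots by the identity
\[
\exp\big(\langle M,g_t\rangle-\|\Pi_tM\|^2/2\big)=\sum_{m\ge0}\frac{\langle M^{\otimes m},H_{t,m}\rangle}{m!}\qquad(M\in\R^{n\times n}).
\]
Work under $\E_0$ and condition on $g_1,\dots,g_{t-1}$. The product of the left sides for $M$ and $M'$ has mean $\exp\langle M,\Pi_tM'\rangle$. Comparing coefficients shows that the second moment operator of $H_{t,m}$ is $m!\,\Pi_t^{\otimes m}\Sym_m$.

Consequently, let $V$ be a tensor determined by $g_1,\dots,g_{t-1}$, and contract $m$ of its slots with $H_{t,m}$ to obtain $V'$. Then
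\begin{equation}\label{eq:isometry}
\E_0\big[\|V'\|^2\mid g_1,\dots,g_{t-1}\big]\le m!\,\|\Pi_t^{\otimes m}V\|^2,
\end{equation}
where the projections act on those $m$ slots. Also, by~\eqref{eq:lr},
\begin{equation}\label{eq:cj}
c_j=\sum_{m_1+\dots+m_r=2j}\frac{\E_0\big[\varphi\,\langle\E X^{\otimes2j},H_{1,m_1}\otimes\cdots\otimes H_{r,m_r}\rangle\big]}{m_1!\cdots m_r!}.
\end{equation}
Fix $m_1,\dots,m_r$, and set $\tau(e)=t$ for the slots contracted with $H_{t,m_t}$.

\emph{Step 2: grouping the diagrams.}
The \emph{label} $\lambda(e)$ of a slot records its sign, its pass, and whether it is low. The \emph{profile} of a diagram is the map
\[
e\mapsto(\lambda(e),\lambda(\pi e),\lambda(\rho e)).
\]
There are at most $(4r)^{6j}$ profiles, and the profile determines which slots are selected. Fix a profile that occurs, and let $V_0$ be the sum of the tensors of its diagrams.

Group the row indices by the pair $(\lambda(e),\lambda(\pi e))$, and the column indices by $(\lambda(e),\lambda(\rho e))$. A diagram with this profile matches each group $(\lambda,\lambda')$ bijectively with its \emph{partner} group $(\lambda',\lambda)$. The two groups are distinct because their signs differ. Conversely, any choice of such bijections gives each slot neighbors with the prescribed passes. It therefore gives the prescribed low slots, and hence the same profile.

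So $V_0$ is a tensor product with one factor for each pair of partner groups. If the two groups have size $d$, the factor is the sum over all $d!$ bijections. As a matrix indexed by the two groups it equals $d!\Sym_d$, and its squared norm is $d!\,(n)_d$. The sizes $d$ add up to $j$ for the rows and to $j$ for the columns. Therefore
\begin{equation}\label{eq:V0}
\|V_0\|\le j!\,(n)_j.
\end{equation}

Suppose that a group contains an index of a selected slot of pass $t$. Then:
\begin{enumerate}
\item[(i)] All indices in the group and in its partner belong to slots of pass at least $t$, because the selected slot is low.
\item[(ii)] The partner contains no index of a selected slot. Otherwise some bijection would make two selected slots neighbors, contradicting Lemma~\ref{lem:selected}.
\end{enumerate}

\emph{Step 3: one pass at a time.}
Obtain $V_t$ from $V_{t-1}$ by contracting the slots of pass $t$ with $H_{t,m_t}$. Let $I_t$ be the set of selected slots of pass $t$. No two of them are neighbors, so $|I_t|\le j$. Let $J$ be the tensor product of the factors of $V_0$ that involve an index of a slot in $I_t$. By (i), no index of $J$ was contracted in an earlier pass. Hence $V_{t-1}=J\otimes\widetilde V$ for some tensor $\widetilde V$.

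Condition on $g_1,\dots,g_{t-1}$, which fixes $\Pi_t$ and $\widetilde V$. In~\eqref{eq:isometry}, drop the projections on the slots outside $I_t$; this can only increase the norm. We obtain
\[
\E_0\big[\|V_t\|^2\mid g_1,\dots,g_{t-1}\big]\le m_t!\,\|V_{t-1}\|^2\,\frac{\|\Pi_t^{\otimes I_t}J\|^2}{\|J\|^2}.
\]

By (ii), we can view $J$ as a matrix with the groups that meet $I_t$ on the left and their partners on the right. The projections act on the left. By~\eqref{eq:sphere}, $JJ^T/\|J\|^2$ is the tensor product of the operators $\E(ww^*)^{\otimes d}$, with one independent uniform unit vector $w\in\C^n$ for each group on the left.

For $e\in I_t$, let $w_e$ and $w_e'$ be the vectors of its row group and its column group. Each pair $(w_e,w_e')$ is distributed as $(u,v)$. H\"older's inequality and Lemma~\ref{lem:moment} give
\[
\frac{\|\Pi_t^{\otimes I_t}J\|^2}{\|J\|^2}
=\E_w\prod_{e\in I_t}\big\|\Pi_t\big(w_e(w_e')^T\big)\big\|^2
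\le\E_{u,v}\|\Pi_t(uv^T)\|^{2|I_t|}\le\kappa_j^{|I_t|}.
\]
Iterate over $t$, and use~\eqref{eq:V0} and Lemma~\ref{lem:selected}. The scalar $V_r$ then satisfies
\[
\E_0|V_r|\le(\E_0V_r^2)^{1/2}\le(m_1!\cdots m_r!)^{1/2}\,j!\,(n)_j\,\kappa_j^{\lceil j/r\rceil/2}.
\]

\emph{Step 4: summation.}
Insert~\eqref{eq:diagrams} into~\eqref{eq:cj} and sum over the profiles. Using $(n/2)^j\le(n)_j$ and $j!^2\le(2j)!$, we get
\[
|c_j|\le(4r)^{6j}\,\kappa_j^{\lceil j/r\rceil/2}\sum_{m_1+\dots+m_r=2j}\Big(\frac{(2j)!}{m_1!\cdots m_r!}\Big)^{1/2}.
\]
The last sum is at most $r^{2j}$ by the multinomial theorem.
\end{proof}

\subsubsection{The Taylor remainder}\label{sec:remainder}

Lemma~\ref{lem:coefficients} is useful only while $j$ is a small fraction of $n$. To control the rest of the series, we bound $F$ in a complex neighborhood of $[-R,R]$. The next lemma uses a pass-by-pass change of measure in the spirit of~\cite{SER,KW}.

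\begin{lemma}\label{lem:mgf}
For every $R\ge1$ there is $\gamma>0$, depending only on $r$ and $R$, such that $\E_xe^{\gamma b}\le3e^{n\beta}$ for all $x\in[-R,R]$.
\end{lemma}

\begin{proof}
We have $b\le2n\|(\Pi_1+\dots+\Pi_r)(uv^T)\|^2$. Under $\E_0$ the projections are independent of $(u,v)$, so Lemma~\ref{lem:moment} gives
\[
\E_0b^h\le(2n\beta+4h)^h\le(4n\beta)^h+(8h)^h.
\]
Summing the exponential series yields
\begin{equation}\label{eq:null}
\E_0e^{b/50}\le e^{n\beta}+\sum_{h\ge0}(8e/50)^h\le3e^{n\beta}.
\end{equation}

Define $b^{(t)}$ and $\ell_x^{(t)}$ as in~\eqref{eq:lr}, using only the first $t$ passes. We prove the claim for $b^{(t)}$ and all $R$, by induction on $t$. It is trivial for $t=0$. Suppose that $\gamma'$ works for $t-1$ passes and radius $2R$. Put $\eta=\min\{1,\gamma'/R^2\}$ and $\gamma=\eta/100$. For $|x|\le R$,
\[
\big(\ell_x^{(t-1)}\big)^{1+\eta}=\ell_{(1+\eta)x}^{(t-1)}\,e^{\eta(1+\eta)x^2b^{(t-1)}/2}\le\ell_{(1+\eta)x}^{(t-1)}\,e^{\gamma'b^{(t-1)}}.
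\]
The variable $b^{(t)}$ depends only on $X$ and $g_1,\dots,g_{t-1}$. By H\"older's inequality,
\[
\E_xe^{\gamma b^{(t)}}=\E_0\big[\ell_x^{(t-1)}e^{\gamma b^{(t)}}\big]
\le\big(\E_{(1+\eta)x}e^{\gamma'b^{(t-1)}}\big)^{\frac1{1+\eta}}\big(\E_0e^{b/50}\big)^{\frac\eta{1+\eta}}.
\]
The induction hypothesis and~\eqref{eq:null} bound the right side by $3e^{n\beta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We may assume that $\beta$ is below a small constant depending on $r$ and $R$, since otherwise $Q=0$ works. Choose $\delta\in(0,1/3)$ with
\[
(4r)^8(R+2)^2(3\delta)^{1/(2r)}\le1/2,
\]
and assume $\beta\le\delta$. Let $P(z)=\sum_{j\le\delta n}c_jz^{2j}$, and let $Q(z^2)$ consist of the terms of $P$ with $j<p$.

For $1\le j\le\delta n$ we have $\kappa_j\le3\delta$. By Lemma~\ref{lem:coefficients}, $|c_jz^{2j}|\le2^{-j}$ on the disk $|z|\le R+2$, so $|P|\le2$ there. If also $j\ge p$, then $\lceil j/r\rceil\ge q$, and the bound $\kappa_j\le j^2\beta$ gives
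\[
\kappa_j^{\lceil j/r\rceil/2}\le\Big(\frac{j^2\beta}{3\delta}\Big)^{q/2}(3\delta)^{j/(2r)}.
\]
Thus, on the same disk,
\begin{equation}\label{eq:PQ}
|P(z)-Q(z^2)|\le\Big(\frac\beta{3\delta}\Big)^{q/2}\sum_{j\ge p}j^q2^{-j}\le C\beta^{q/2}.
\end{equation}

It remains to compare $F$ with $P$. Take $\gamma$ from Lemma~\ref{lem:mgf} for the radius $R+1$, and consider the rectangle
\[
\mathcal U=\big\{z\in\C:\ |\re z|<R+1,\ |\im z|<\min\{1,\sqrt{2\gamma}\}\big\}.
\]
Since $|\ell_{x+iy}|=\ell_xe^{y^2b/2}$, we have $|F|\le3e^{n\beta}$ on $\mathcal U$. Hence $|F-P|\le5e^{n\beta}$ on $\mathcal U$.

Let $\psi$ map $\mathcal U$ conformally onto the unit disk with $\psi(0)=0$, and put $\xi=\max_{[-R,R]}|\psi|<1$. The number $\xi$ depends only on $r$ and $R$. The function $F-P$ vanishes at $0$ to order at least $2\delta n$, so Schwarz's lemma gives
\[
|F(z)-P(z)|\le5e^{n\beta}\xi^{2\delta n}\qquad(z\in[-R,R]).
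\]
If $\beta\le\delta\log(1/\xi)$, the right side is at most $5\xi^{\delta n}\le Cn^{-q}\le C\beta^{q/2}$, because $\beta\ge n^{-2}$. Together with~\eqref{eq:PQ}, this proves the proposition.
\end{proof}

\subsubsection{The term \texorpdfstring{$\varepsilon^{-2}$}{1/eps\textasciicircum 2}}\label{sec:accuracy}

The hard matrices for Theorem~\ref{thm:accuracy} have one large singular value. We show that a small change of this value can be hidden by changing the overlap of its singular vectors with the queries.

Let $\Omega,\Psi\in\R^{n\times k}$ be independent standard Gaussian matrices. Let $\mathcal K(A)$ be the list of the matrices
\[
\Omega^T(A^TA)^j\Omega,\quad\Psi^T(AA^T)^j\Psi\quad(0\le j\le r),\qquad\Psi^TA(A^TA)^j\Omega\quad(0\le j<r).
\]
The next lemma is a version of the block Krylov reduction of Chewi et al.~\cite{Chewi} that preserves the number of passes. Its proof samples random rotations only as they are needed, as in~\cite{Lu}.

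\begin{lemma}\label{lem:krylov}
Consider an $r$-pass algorithm with at most $k$ matvecs, and let $U,V$ be independent Haar orthogonal matrices. There is a randomized procedure, not depending on $A$, whose output on $\mathcal K(A)$ is distributed as the output of the algorithm on $U^TAV$.
\end{lemma}

\begin{proof}
Conditioned on its restriction to a subspace, a Haar matrix is a uniformly random isometry from the orthogonal complement of that subspace to the complement of its image. We may therefore keep $U$ and $V$ as partial isometries, initially defined on $\{0\}$, and extend them when necessary.

In each pass, first extend $V$ to every vector $x$ for which $U^TAVx$ is requested. If $x$ is not yet in the domain, take its normalized component orthogonal to the domain. Map it to the normalized component, orthogonal to the current range, of an unused column of $\Omega$. Extend $U$ in the same way, using $\Psi$, to every $y$ for which $V^TA^TUy$ is requested.

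Next form the vectors $AVx$ and $A^TUy$. Extend $U^T$ and $V^T$ to them, using new uniformly random unit vectors orthogonal to the current domains of $U$ and $V$. This produces answers with the correct joint law.

By induction, after pass $t$ the ranges of $U$ and $V$ are spanned by linear combinations of columns of $\Omega$ and $\Psi$ multiplied by alternating words of length at most $t$. The procedure can store these combinations by their coefficients. It uses them only through their inner products, which $\mathcal K(A)$ determines.
\end{proof}

\begin{lemma}\label{lem:wishart}
Let $W=ZZ^T$, where $Z\in\R^{d\times N}$ is standard Gaussian and $N\ge2d+8$. For every symmetric matrix $\Delta$, the total variation distance between $W$ and $W+\Delta$ is at most $C\|\Delta\|/\sqrt N$, with $C$ absolute.
\end{lemma}

\begin{proof}
The density $f$ of $W$ is proportional to $(\det W)^{(N-d-1)/2}e^{-\tr W/2}$ on the positive definite cone. Extended by zero, it is twice continuously differentiable with integrable derivatives. The distance is at most $\frac12\int|\partial_\Delta f|\le\frac12\mathcal I^{1/2}$, where
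\[
\mathcal I=\E(\partial_\Delta\log f)^2=-\E\,\partial_\Delta^2\log f
=\frac{N-d-1}2\,\E\tr\big((W^{-1}\Delta)^2\big)\le\frac N2\|\Delta\|^2\,\E\|Z^\dagger\|_\infty^4.
\]
By~\cite[Proposition 10.4]{HMT}, for $N-d\ge4$ and $t\ge1$ the probability that $\|Z^\dagger\|_\infty\ge te\sqrt N/(N-d+1)$ is at most $t^{-(N-d+1)}$. Hence $\E\|Z^\dagger\|_\infty^4\le C/N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Consider an $\varepsilon$-accurate algorithm with $k\ge1$ matvecs, and put $N=\lfloor(n-1)/(r+1)\rfloor$. If $N<4k+8$, then $k\ge cn$ and we are done. So assume $N\ge4k+8$.

Let $A_\lambda$ be the diagonal matrix with one entry $\lambda$, with $N$ copies of each of $1,\dots,r+1$, and with zeros elsewhere. Take
\[
\lambda=n^{1/(2p)},\qquad\lambda'=(1+\eta)\lambda,\qquad\eta=4\big(1+(r+1)^{2p}\big)\varepsilon.
\]
We may assume $\eta\le1$, since otherwise the claim follows from $k\ge1$. We have
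\[
\|A_{\lambda'}\|_{2p}^{2p}\big/\|A_\lambda\|_{2p}^{2p}\ge1+4\varepsilon>(1+\varepsilon)^2.
\]
Rotations preserve singular values. By Lemma~\ref{lem:krylov}, the total variation distance between $\mathcal K(A_\lambda)$ and $\mathcal K(A_{\lambda'})$ is therefore at least $1/3$.

For a symmetric $2k\times2k$ matrix $W$ with $k\times k$ blocks $W_{11},W_{21},W_{22}$, define
\[
\Phi_\sigma(W)=\Big((\sigma^{2j}W_{11})_{0\le j\le r},\ (\sigma^{2j}W_{22})_{0\le j\le r},\ (\sigma^{2j+1}W_{21})_{0\le j<r}\Big).
\]
Grouping the rows of $[\Omega,\Psi]$ by singular value gives
\[
\mathcal K(A_\lambda)=\Phi_\lambda(ww^T)+\sum_{s=0}^{r+1}\Phi_s(W^{(s)}).
\]
Here $w\sim N(0,I_{2k})$, the matrices $W^{(1)},\dots,W^{(r+1)}$ are as in Lemma~\ref{lem:wishart} with $d=2k$, the matrix $W^{(0)}$ accounts for the zeros, and all are independent.

In the corresponding formula for $\mathcal K(A_{\lambda'})$, replace $w$ by $(1+\eta)^{-r}w$. By Pinsker's inequality, this changes the law by at most $C\eta\sqrt k$ in total variation. The two lists now differ by
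\[
\Xi=\Phi_{\lambda'}\big((1+\eta)^{-2r}ww^T\big)-\Phi_\lambda(ww^T).
\]
Each component of $\Xi$ is a block of $ww^T$ times $\lambda^i((1+\eta)^{i-2r}-1)$ for some $0\le i\le2r$. The components with $i=2r$ vanish, so $\|\Xi\|\le C\eta\lambda^{2r-1}\|w\|^2$.

Solving Vandermonde systems with nodes $1^2,\dots,(r+1)^2$, we can write $\Xi=\sum_{s=1}^{r+1}\Phi_s(\Delta_s)$ with $\Delta_s$ symmetric and $\|\Delta_s\|\le C\|\Xi\|$. Condition on $w$ and apply Lemma~\ref{lem:wishart} to each $W^{(s)}+\Delta_s$. Since $\E\|w\|^2=2k$ and $N\ge cn$, we obtain
\[
\frac13\le C\varepsilon\Big(\sqrt k+\frac{k\lambda^{2r-1}}{\sqrt n}\Big)=C\varepsilon\Big(\sqrt k+k\,n^{-(p-2r+1)/(2p)}\Big).
\]
One of the two terms on the right is at least $1/6$, which proves the theorem.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples are computed from the theorems; we report no numerical experiments.

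\begin{example}
Table~\ref{tab} lists the optimal exponents. For the Schatten-$10$ norm, two passes require $\Theta(n^{1/3})$ matvecs, although the formula $1-2r/p$ would predict $n^{1/5}$. For the Schatten-$18$ norm, a fourth pass saves at most a constant factor, while a fifth removes the dependence on $n$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$\\
\midrule
$p=3$ & $1/3$ & $0$ & $0$ & $0$ & $0$\\
$p=5$ & $3/5$ & $1/3$ & $0$ & $0$ & $0$\\
$p=7$ & $5/7$ & $1/2$ & $1/3$ & $0$ & $0$\\
$p=9$ & $7/9$ & $3/5$ & $1/3$ & $1/3$ & $0$\\
\bottomrule
\end{tabular}
\caption{Exponent of $n$ in the optimal number of matvecs for the Schatten-$2p$ norm.}\label{tab}
\end{table}

\begin{example}
Let $\sigma_i=i^{-\alpha}$, and suppose that $r<p$ divides $p$. Every arc in Theorem~\ref{thm:variance} then has length at least $2r$. If $\alpha>1/(4r)$, the relative variance is at most
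\[
\big(1+2\zeta(4r\alpha)/k\big)^{p/r}-1
\]
in every dimension, where $\zeta$ is the Riemann zeta function. The decay rate that suffices for a dimension-free cost is thus inversely proportional to the number of passes.
\end{example}

\section{Discussion}\label{sec:discussion}

At fixed accuracy, Theorem~\ref{thm:main} gives the matvec cost of the Schatten-$2p$ norm for every number of passes. With $r<p$ passes, this cost has the same order as the one-pass cost of the Schatten-$2\lceil p/r\rceil$ norm, and arbitrary linear measurements do not reduce it. For $r\le p/2$ and large $n$, both terms in the variance bound for Algorithm~\ref{alg} are necessary. In particular, variance reduction of the Hutch++ type cannot improve the worst-case order in that regime.

Three questions remain open. We have not determined the optimal dependence on $\varepsilon$ for $p/2<r<p$, or for $\varepsilon$ below the range of Theorem~\ref{thm:main}(b). Our constants depend on $p$ and $r$, so the results do not cover orders $p$ that grow with $n$. Finally, the lower bounds are worst-case over matrices of a given numerical rank, and we do not know the optimal $r$-pass cost for each individual spectrum.

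\end{document}
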